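# A Short Analysis of Sequential SGD

Claude

*Autonomous unpublished manuscript*

### For Smooth Strongly Convex Problems with Almost Sure Affine Constraints

**Contents.** 1 Introduction · 2 Preliminaries · 3 Penalty Methods for Smooth Objectives · 4 Examples · 5 Summary and Outlook

## 1 Introduction

An almost surely constrained problem with affine constraints reads

$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad A(\xi)x+b(\xi)\le 0\ \text{ a.s.},\tag{P}$$

where $\xi$ is a random vector. We take $f$ to be strongly convex and the problem to be feasible, and we call the solution $x^\star$.

**Example 1.1** (Hard-margin classification). Let $\xi=(a,\ell)$ be drawn from a finite, linearly separable data set with labels $\ell=\pm1$. Minimizing $\frac12\|x\|^2$ subject to $1-\ell\langle a,x\rangle\le0$ a.s. is an instance of (P).

A penalty method replaces (P) by the unconstrained objectives

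$$f^k:=f+\gamma_k\pi,\qquad \pi(x):=\tfrac12\,\mathbb E\|(A(\xi)x+b(\xi))_+\|^2,$$

whose minimizers we denote by $x_k^\star$. *Sequential SGD* takes one stochastic gradient step on each $f^k$ in turn. Miri Lavasani [Lav26] analyzes it with step sizes $k^{-2/3}$, penalty parameters $\gamma_k=k^{1/3-\epsilon}$ and batches of size $1+\gamma_k^2$. His main result, Theorem 3.18, gives the rates

$$\mathbb E\|x_n-x^\star\|=\mathcal O(\gamma_n^{-1}),\qquad \mathbb E\,\pi(x_n)=\mathcal O(\gamma_n^{-2}).\tag{1.1}$$

One hypothesis of that theorem needs comment. Besides smoothness and moment conditions, it imports the assumptions of a result whose reference is unresolved in [Lav26]. The proof calls on that result for the estimate

$$\|x_n^\star-x^\star\|=\mathcal O(\gamma_n^{-1}).\tag{S}$$

We therefore take (S) as the hypothesis. This loses nothing, because we show that (1.1) implies (S). We also prove (S) when $\xi$ has finite support. It does not follow from the compactness, density and Slater conditions in [Lav26, Assumptions 2–4], and under those conditions alone (1.1) is false.

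The proof in [Lav26] follows the moving point $x_k^\star$, and most of its work comes from that choice. This raises the question:

*Can the rates be obtained without controlling how the penalized minimizers move?*

They can. To estimate $x_n$, we compare every earlier iterate with the single point $x_n^\star$. At this point the gradient of $f^k$ is $\mathcal O(1-k/n)$, and one induction against a linear function of $k$ finishes the proof.

**Related literature.** The proof of (1.1) in [Lav26] combines a consistency theorem (Theorem 3.1), gradient and one-step estimates (Lemmas 3.15–3.17), a recursion with a moving target (Theorem 3.13), a bound on $\|x_{k+1}^\star-x_k^\star\|$ (Lemma 3.19), and Chung's lemma. We know of no other proof. Nedić and Tatarenko [NT20] use the same scheme of drift bound, recursion and Chung's lemma for Huber penalties.

Several of our ingredients have precedents.

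- Cutler, Drusvyatskiy and Harchaoui [CDH23] compare with the terminal minimizer to bound function values of averaged iterates, assuming gradient drift that is uniform in $x$. Section 3.3 of [Lav26] adapts their argument. We apply the idea to the last iterate, and need the gradient drift at only one point.
- Measuring gradient noise from the solution is standard [BM11], as is verifying a guessed rate by induction [Nem+09].
- Quadratic penalties with one sample per step appear in [MR18; Fer+19], with other algorithms and guarantees.
- Estimates of type (S) for finitely many constraints are classical [Pol71], as is the link between quadratic penalties and least-norm dual solutions [Man84].

**Outline.** Section 2 recalls textbook facts. Section 3 proves the theorem, and its core is Section 3.2.2. Section 4 gives two problems in which (S) fails.

**Contributions.** For smooth strongly convex $f$, and under the moment conditions of Standing assumption 2, we prove that (1.1) holds if and only if (S) does. The proof consists of one moment bound and one induction. It uses no consistency theorem, no drift estimate for the minimizers, and no form of Chung's lemma. It also gives the distance bound in mean square, and with the usual sampled penalty gradient it allows batch size one. For completeness, we include short proofs of the consistency and averaging theorems [Lav26, Theorems 3.1 and 3.23].

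## 2 Preliminaries

Vectors carry the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. For a random vector $Z$ we put $\|Z\|_{L^2}:=(\mathbb E\|Z\|^2)^{1/2}$. The following facts can be found in [Ber99].

A function $\varphi\colon\mathbb R^d\to\mathbb R$ is **$\mu$-strongly convex** if $\varphi-\frac\mu2\|\cdot\|^2$ is convex. It then has a unique minimizer on every nonempty closed convex set. Its global minimizer $z$ satisfies $\varphi(x)\ge\varphi(z)+\frac\mu2\|x-z\|^2$. If $\varphi$ is also differentiable, then

$$\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\text{hence}\qquad \|x-z\|\le\|\nabla\varphi(x)\|/\mu.\tag{2.1}$$

We call $\varphi$ **$L$-smooth** if $\nabla\varphi$ is $L$-Lipschitz.

When a differentiable function is minimized under finitely many affine equalities and inequalities, Karush–Kuhn–Tucker (KKT) multipliers exist at every minimizer. No further constraint qualification is needed.

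## 3 Penalty Methods for Smooth Objectives

**Standing assumption 1.** The function $f\colon\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, and the feasible set $\mathcal X$ of (P) is nonempty.

The set $\mathcal X$ is closed and convex, so $x^\star$ exists and is unique.

### 3.1 Consistency of Solutions

In this subsection only, the penalty may vary with $k$, so that $f^k=f+\gamma_k\pi^k$. The argument is the classical one for penalty methods. The rates (1.1) do not depend on it.

**Theorem 3.1.** *Let $\gamma_k>0$, and let $\pi^k\colon\mathbb R^d\to\mathbb R$ be convex with $\gamma_k\pi^k(x^\star)\to0$. Let $\pi^k\ge\pi^\infty\ge0$, where $\pi^\infty$ is continuous and vanishes exactly on $\mathcal X$. Suppose either that $\gamma_k\to\infty$, or that $(\gamma_k)$ is unbounded and $\gamma_k\pi^k$ is nondecreasing in $k$. Then $x_k^\star\to x^\star$ and $f^k(x_k^\star)\to f(x^\star)$.*

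*Proof.* Put $\Gamma_k:=\gamma_k$ in the first case and $\Gamma_k:=\max_{j\le k}\gamma_j$ in the second. Then $\Gamma_k\to\infty$ and

$$f(x_k^\star)+\Gamma_k\pi^\infty(x_k^\star)\le f^k(x_k^\star)\le f(x^\star)+o(1)-\tfrac\mu2\|x_k^\star-x^\star\|^2 .$$

Since $f$ is bounded below, $(x_k^\star)$ is bounded and $\pi^\infty(x_k^\star)\to0$. All cluster points are thus feasible, so $\liminf f(x_k^\star)\ge f(x^\star)$. The display now gives both limits. □

### 3.2 Sequential SGD

From here on, $\pi$ is the square-hinge penalty from Section 1. Another constant in place of $\frac12$ amounts to rescaling $A$ and $b$. We often omit the argument $\xi$.

**Standing assumption 2.**

1. The objective $f$ is $L$-smooth.
2. $\mathbb E\|A(\xi)\|_F^4<\infty$.
3. We have an unbiased estimator $g(x,\xi)$ of $\nabla f(x)$ with variance at most $\sigma^2(1+\|x\|^2)$.

Because $Ax^\star+b\le0$ a.s., we have $(Ax+b)_+\le|A(x-x^\star)|$ in each coordinate. Therefore

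$$\|(Ax+b)_+\|\le\|A\|_F\,\|x-x^\star\|\quad\text{a.s.}\tag{3.1}$$

By dominated convergence, the convex function $\pi$ is finite and continuously differentiable, with $\nabla\pi(x)=\mathbb E\big(A^\top(Ax+b)_+\big)$. In particular, $\nabla\pi(x^\star)=0$.

**Algorithm 1** (Sequential SGD). Fix $\epsilon\in(0,1/3)$ and $x_1\in\mathbb R^d$. Set $\tau_k:=k^{-2/3}$ and $\gamma_k:=k^{1/3-\epsilon}$, and iterate

$$x_{k+1}:=x_k-\tau_kG_k,\qquad G_k:=\frac1{N_k}\sum_{j=1}^{N_k}\big(g(x_k,\xi_k^j)+\gamma_k\,h(x_k,\xi_k^j)\big),$$

where the $\xi_k^j$ are independent copies of $\xi$. We allow either of two choices:

- **(a)** $h(x,\xi)=A(\xi)^\top(A(\xi)x+b(\xi))_+$, with arbitrary batch sizes $N_k\ge1$;
- **(b)** $h$ is any unbiased estimator of $\nabla\pi$ with variance at most $\sigma^2(1+\|x\|^2)$, and $N_k\ge\gamma_k^2$.

The batch sizes of [Lav26] are admissible in both cases. We write $\mathbb E_k$ for expectation conditional on the samples drawn before step $k$, so that $\mathbb E_kG_k=\nabla f^k(x_k)$. As in [Lav26], we call $\beta_n:=\|x_n^\star-x^\star\|$ the **surrogate error** and the distance from $x_n$ to $x_n^\star$ the **tracking error**.

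#### 3.2.1 Bounding the surrogate error

**Proposition 3.2.** *If $\xi$ has finite support, then (S) holds.*

*Proof.* List all constraint rows and absorb the square roots of their probabilities. Then $\pi(x)=\frac12\sum_i(\langle a_i,x\rangle+c_i)_+^2$. Let $I$ index the rows that are active at $x^\star$.

By the KKT conditions for (P), some $\lambda\in[0,\infty)^I$ satisfies $\sum_{i\in I}\lambda_ia_i=-\nabla f(x^\star)$. Choose such a $\lambda$ with least norm. The KKT conditions for this least-norm problem give a vector $w$ with $\lambda_i\ge\langle a_i,w\rangle$, and with equality whenever $\lambda_i>0$. In other words, $\lambda_i=\langle a_i,w\rangle_+$.

For large $n$, the point $z_n:=x^\star+w/\gamma_n$ satisfies every constraint outside $I$. Hence $\gamma_n\nabla\pi(z_n)=-\nabla f(x^\star)$, and $\|\nabla f^n(z_n)\|\le L\|w\|/\gamma_n$. By (2.1), $\beta_n\le(1+L/\mu)\|w\|/\gamma_n$. □

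#### 3.2.2 Bounding the tracking error

The next theorem does not assume (S).

**Theorem 3.3.** *Put $\rho_n:=n^{-1/3}+n^{-\epsilon}\beta_n$. The iterates of Algorithm 1 satisfy*

$$\|x_n-x_n^\star\|_{L^2}=\mathcal O(\rho_n).$$

The choice between (a) and (b) enters only through the following lemma.

**Lemma 3.4.** *There is a constant $K$ such that $\mathbb E_k\|G_k\|^2\le K(1+\gamma_k^2\|x_k-x^\star\|^2)$ for all $k$. In particular, every iterate is square integrable.*

*Proof.* Let $r:=\|x_k-x^\star\|$. The batch mean of $g$ has conditional second moment at most $\|\nabla f(x_k)\|^2+\sigma^2(1+\|x_k\|^2)=\mathcal O(1+r^2)$. By (3.1) and Jensen's inequality, that of $h$ is at most $r^2\,\mathbb E\|A\|_F^4$ in case (a). Case (b) adds at most $\sigma^2(1+\|x_k\|^2)/\gamma_k^2$. Since $\gamma_k\ge1$, the claim follows. □

*Proof of Theorem 3.3.* Fix $n$ and set $y:=x_n^\star$. For $1\le k\le n$, define

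$$e_k:=\mathbb E\|x_k-y\|^2,\qquad s_k:=1-\frac kn+\frac{8\rho_n}{\mu}.$$

We will find $M$ and $k_0$ such that $e_k\le Ms_k^2$ for $k_0\le k\le n$ whenever $n\ge2k_0$. The case $k=n$ is the theorem. All constants are independent of $k$ and $n$.

*Bias and noise at $y$.* Since $\nabla f^n(x^\star)=\nabla f(x^\star)$, (2.1) gives $\beta_n\le B:=\|\nabla f(x^\star)\|/\mu$. So $\nabla f(y)$ is also bounded uniformly in $n$. For $0<a\le1$ we have

$$k^{-a}-n^{-a}\le1-(k/n)^a\le1-k/n.$$

Together with $\nabla\pi(y)=-\nabla f(y)/\gamma_n$, this yields

$$\begin{aligned}\|\nabla f^k(y)\|&=(1-\gamma_k/\gamma_n)\,\|\nabla f(y)\|\le C_1s_k,\\ \sqrt{\tau_k}\,(1+\gamma_k\beta_n)&=k^{-1/3}+k^{-\epsilon}\beta_n\le\rho_n+(1+B)(1-k/n)\le C_1s_k.\end{aligned}\tag{3.2}$$

*One step.* By (2.1) and Young's inequality,

$$2\langle\nabla f^k(x_k),x_k-y\rangle\ge\mu\|x_k-y\|^2-\|\nabla f^k(y)\|^2/\mu.$$

By Lemma 3.4, $\mathbb E\|G_k\|^2\le2K\gamma_k^2e_k+2K(1+\gamma_k\beta_n)^2$. Choose $k_0$ so that $\mu\tau_k\le1$ and $2K\tau_k\gamma_k^2=2Kk^{-2\epsilon}\le\mu/2$ for all $k\ge k_0$. Expanding $\|x_k-y-\tau_kG_k\|^2$ and using (3.2), we get

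$$e_{k+1}\le\Big(1-\frac{\mu\tau_k}2\Big)e_k+C_2\tau_ks_k^2\qquad(k_0\le k<n),\tag{3.3}$$

where $C_2:=(1/\mu+2K)C_1^2$.

*Induction.* We have

$$s_k-s_{k+1}=\frac1n=\tau_nn^{-1/3}\le\tau_k\rho_n\le\frac{\mu\tau_k}8\,s_k,$$

so $s_{k+1}^2\ge(1-\mu\tau_k/4)s_k^2$ for $k_0\le k<n$. Let

$$M:=\max\big\{4C_2/\mu,\ 8\,\mathbb E\|x_{k_0}-x^\star\|^2+8B^2\big\}.$$

For $n\ge2k_0$ we have $s_{k_0}\ge1/2$, and hence $e_{k_0}\le M/4\le Ms_{k_0}^2$. If $e_k\le Ms_k^2$, then (3.3) gives

$$e_{k+1}\le\Big(1-\frac{\mu\tau_k}4\Big)Ms_k^2\le Ms_{k+1}^2.\qquad\square$$

#### 3.2.3 Convergence rates

We can now prove [Lav26, Theorem 3.18] together with its converse.

**Theorem 3.5.** *Let Standing assumptions 1 and 2 hold, let $\epsilon\in(0,1/3)$, and run Algorithm 1 with choice (a) or (b). If (S) holds, and in particular if $\xi$ has finite support, then*

$$\mathbb E\|x_n-x^\star\|\le\|x_n-x^\star\|_{L^2}=\mathcal O(n^{-1/3+\epsilon}),\qquad\mathbb E\,\pi(x_n)=\mathcal O(n^{-2/3+2\epsilon}).$$

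*Conversely, $\mathbb E\|x_n-x^\star\|=\mathcal O(n^{-1/3+\epsilon})$ implies (S).*

*Proof.* Under (S) we have $\rho_n=\mathcal O(n^{-1/3})$, so Theorem 3.3 gives

$$\|x_n-x^\star\|_{L^2}\le\beta_n+\mathcal O(\rho_n)=\mathcal O(\gamma_n^{-1}).$$

The penalty bound follows because $\pi(x)\le\frac12\mathbb E\|A\|_F^2\,\|x-x^\star\|^2$ by (3.1).

For the converse, Theorem 3.3 gives $\beta_n\le\mathbb E\|x_n-x^\star\|+\mathcal O(n^{-1/3})+\mathcal O(n^{-\epsilon}\beta_n)$. For large $n$ the last term is at most $\beta_n/2$, and (S) follows. □

**Remark 3.6.** Without (S), Theorem 3.3 still determines the error:

$$\mathbb E\|x_n-x^\star\|=\big(1+\mathcal O(n^{-\epsilon})\big)\beta_n+\mathcal O(n^{-1/3}).$$

This tends to zero by Theorem 3.1.

#### 3.2.4 Iterate averaging

**Corollary 3.7.** *In the setting of Theorem 3.5, assume (S) and let $\bar x_n:=\frac1n\sum_{k=1}^nx_k$. Then $\mathbb E|f^n(\bar x_n)-f(x^\star)|=\mathcal O(\gamma_n^{-1})$.*

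*Proof.* Put $r:=\|\bar x_n-x^\star\|$. By Minkowski's inequality and Theorem 3.5,

$$\|r\|_{L^2}=\mathcal O\Big(\frac1n\sum_{k\le n}\gamma_k^{-1}\Big)=\mathcal O(\gamma_n^{-1}).$$

Smoothness and (3.1) give

$$|f^n(\bar x_n)-f(x^\star)|\le\|\nabla f(x^\star)\|\,r+\tfrac12\big(L+\gamma_n\mathbb E\|A\|_F^2\big)r^2.$$

Taking expectations proves the claim. □

## 4 Examples

In both examples, $\xi$ is uniform on $[0,1]$, $g=\nabla f$, and $h$ is chosen as in (a). The support is compact, the density is bounded below on it, the data are continuous in $\xi$, and a Slater point exists. Thus our standing assumptions and [Lav26, Assumptions 2–4] are all satisfied.

**Example 4.1** (Slater's condition does not give the rates). Minimize $\frac12(x-1)^2$ over $x\in\mathbb R$ subject to $x-\xi\le0$ a.s. Here $x^\star=0$, and $\pi(x)=x^3/6$ on $[0,1]$. Solving $x-1+\gamma_nx^2/2=0$ gives

$$x_n^\star=\beta_n=\frac2{1+\sqrt{1+2\gamma_n}}\sim\sqrt{2/\gamma_n}.$$

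By Theorem 3.3, $\mathbb E|x_n-x_n^\star|=o(\beta_n)$. Hence $\mathbb E|x_n-x^\star|\sim\sqrt{2/\gamma_n}$. By Jensen's inequality, $\mathbb E\,\pi(x_n)\ge\pi(\mathbb Ex_n)\sim\beta_n^3/6$, which has order $\gamma_n^{-3/2}$. Both estimates in (1.1) fail.

This example also contradicts the Hoffman-type bound in [Lav26, Lemma 3.10], which here would read $\beta_n\le c\,\beta_n^2/2$.

**Example 4.2** (A Hoffman-type bound does not give the distance rate). Write $x=(u,v)$ and minimize $\frac12(u-1)^2+\frac12v^2$ subject to

$$u\le0,\qquad -v\le0,\qquad u-\xi v\le0\quad\text{a.s.}$$

Then $\mathcal X=\{u\le0\le v\}$ and $x^\star=0$. The bound $\operatorname{dist}(x,\mathcal X)^2\le2\pi(x)$ holds for every $x$.

Suppose that (S) holds. Then $\gamma_nx_n^\star$ has a cluster point $(u,v)$. Since $\nabla\pi$ is positively homogeneous, $\nabla\pi(\gamma_nx_n^\star)=-\nabla f(x_n^\star)\to(1,0)$. Therefore

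$$u_++\mathbb E(u-\xi v)_+=1,\qquad(-v)_++\mathbb E\big(\xi(u-\xi v)_+\big)=0.$$

The second equation forces $u\le\xi v$ a.s., and hence $u\le0$. This contradicts the first equation. So (S) fails, and by Theorem 3.5 so does the first estimate in (1.1).

## 5 Summary and Outlook

Under Standing assumptions 1 and 2, Sequential SGD attains the rates (1.1) exactly when the deterministic estimate (S) holds. This includes every problem with finitely many constraints. Holding the reference point fixed reduces the proof to the recursion (3.3) and a single induction. With choice (a), $n$ samples suffice for $n$ steps, compared with order $n^{5/3-2\epsilon}$ for the batches of [Lav26].

For constraints with infinite support, Remark 3.6 reduces the convergence rate to the decay of $\beta_n$. We have not determined which distributions satisfy (S).
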